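\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\arabic{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Growth Threshold for the Asymptotic Normality\\ of Expectile Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Shen and Lu stated a central limit theorem for the centered average of the fitted values of an expectile neural network. We study how fast the sieve may grow for this theorem to hold. For a sigmoid network with $d$ inputs, $r_n$ hidden units and output weights of total size $V_n$, we prove it whenever $V_n^{2d}=o(\min\{r_n,\sqrt n\})$. The only assumption on the distribution is $EY^2<\infty$, and the width has no upper limit. The threshold $n^{1/(4d)}$ for $V_n$ is sharp: for wide networks it cannot be raised by any factor that tends to infinity. The theorem also fails for networks that are too narrow, however slowly the sieve grows.

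\medskip
\textbf{keywords: expectile regression, neural network sieves, stochastic equicontinuity, normality}
\end{abstract}

\section{Introduction}
Neural networks are a standard regression tool, but much less is known about the sampling distribution of a fitted network than about its risk. Networks with one hidden layer,
\begin{equation}\label{net}
f(x)=\alpha_0+\sum_{j=1}^{r}\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j}),\qquad \sigma(s)=\frac1{1+e^{-s}},\quad x\in\R^d,
\end{equation}
are dense in $L_2$ of every probability measure \cite{Hor}. Bounding $r$ by $r_n$ and $\sum|\alpha_j|$ by $V_n$ gives a sieve. Minimizing the asymmetric squared loss \cite{NP} over this sieve gives the expectile neural network (ENN) $\hat f_n$, an estimator of the conditional $\tau$-expectile $f_0$.

Write $\G f=n^{-1/2}\sum_{i}(f(X_i)-Pf)$. The main theorem of Lin, Shen and Lu \cite[Theorem 6]{LSL} states that
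\begin{equation}\label{clt}
\int(\hat f_n-f_0)^2dP\overset{p}{\to}0,\qquad \G(\hat f_n-f_0)\overset{p}{\to}0,\qquad \G\hat f_n\overset{d}{\to}N\big(0,\operatorname{Var}f_0(X)\big).
\end{equation}
Their growth condition is $r_n\log r_n=o(n)$. The argument has two limitations. Its noise condition must hold at every accuracy level, which leaves only $\tau=1/2$ or zero noise. Normality is then deduced from a result on one fixed Donsker class. This covers bounded $V_n$, whereas a dense sieve needs $V_n\to\infty$.

We remove both limitations and show that a different growth condition governs (\ref{clt}).
\begin{itemize}
\item If $V_n^{2d}=o(\min\{r_n,\sqrt n\})$, then (\ref{clt}) holds for every $\tau$ and every distribution with $EY^2<\infty$ (Theorem \ref{main}). The function $f_0$ need not be continuous or bounded, and the noise may depend on $X$.
\item Suppose $r_n\ge n^{2/3}$ and $V_n\le\sqrt n$. If $V_n^{2d}/\sqrt n$ is unbounded and the hidden weights are allowed to be large, then $\G\hat f_n$ is not even tight under some fixed distribution (Theorem \ref{fail}). For $d=1$ this happens at every width $r_n\to\infty$, as soon as $V_n^2/\min\{r_n,\sqrt n\}$ is unbounded.
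\item Some lower bound on the width is necessary in every dimension. The counterexample has bounded covariates, a continuous $f_0$ and $r_n\log r_n=o(n)$. Thus the theorem of \cite{LSL} needs a further condition when $V_n\to\infty$.
\end{itemize}

The closest other work is by Shen, Jiang, Sakhanenko and Lu \cite{SJSL}, who treat this sieve with squared loss and fixed design. They prove consistency when $r_nV_n^2\log(r_nV_n)=o(n)$, and normality of a plug-in statistic under further conditions. Chen and White \cite{CW} and Farrell, Liang and Misra \cite{FLM} obtain root-$n$ inference from convergence rates faster than $n^{-1/4}$, which require smoothness. Ballarin, Gonon and Grigoryeva \cite{BGG} treat networks whose hidden weights are drawn at random and not fitted. Those limit theorems are centered at a deterministic target. We keep the centering $P\hat f_n$ of \cite{LSL}, and $\hat f_n$ may converge arbitrarily slowly. General routes to the middle statement of (\ref{clt}) use entropy conditions \cite{VW07} or leave-one-out stability \cite{CSA}, and consistency alone is known not to suffice \cite{EG}. We know of no earlier matching threshold for network sieves. Our proof reveals the observations in groups, largest residuals first, and follows the minimizer as it moves.

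Section II defines the estimator. Section III gives uniform bounds, and Section IV deduces consistency. Section V proves normality. Section VI constructs the counterexamples.

\section{Expectile neural networks}
Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, $n\geq2$, be i.i.d.\ with law $P$ on $\R^d\times\R$, and let $EY^2<\infty$. We write $P_n$ for the empirical measure, $\nu=P_n-P$, and $\|\cdot\|$, $\|\cdot\|_n$ for the norms of $L_2(P)$ and $L_2(P_n)$. Fix $\tau\in(0,1)$ and put
\[
L(u)=|\tau-\one\{u<0\}|\,u^2,\qquad \psi=L',\qquad \kappa=\min\{\tau,1-\tau\}.
\]
For a measure $Q$ let $R_Q(f)=\int L(y-f(x))\,dQ$. Let $R_n=R_{P_n}$ and $\psi_f(x,y)=\psi(y-f(x))$. The slopes of $\psi$ lie in $[2\kappa,2]$, so
\begin{equation}\label{conv}
\kappa\,Qg^2\le R_Q(f+g)-R_Q(f)+Q(\psi_fg)\le Qg^2,\qquad |\psi_{f+g}-\psi_f|\le2|g|.
\end{equation}
The conditional expectile is defined by $E(\psi_{f_0}\mid X)=0$. It satisfies $|f_0|\le E(|Y|\mid X)/\kappa$, so $f_0\in L_2(P)$.

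The sieve $\F$ consists of the networks (\ref{net}) with
\[
r=r_n,\qquad \sum_{j=0}^{r_n}|\alpha_j|\le V_n,\qquad \max_{j}\big(|\gamma_{0,j}|+\|\gamma_j\|_1\big)\le M_n,
\]
where $V_n\ge1$. The ENN $\hat f_n$ is any measurable minimizer of $R_n$ over $\F$. The approximation error $a_n=\min_{f\in\F}\|f-f_0\|$ tends to zero whenever $r_n,V_n,M_n\to\infty$ \cite{Hor}. In proofs we write $r$ and $V$ for $r_n$ and $V_n$. Until Section VI, constants $C$ depend only on $d$, $\tau$ and an upper bound for $EY^2$.

\section{Uniform laws of large numbers}
A half-space is a set $H=\{x:\gamma^Tx+\gamma_0\ge0\}$, where $\gamma=0$ is allowed. Let $\K$ be the class of mixtures of half-space indicators with respect to signed measures of total variation at most one. Since $\sigma(s)=\int\one\{s\ge u\}\,d\sigma(u)$, we have $\F\subset V\K$. We use four known facts.
\begin{itemize}
\item[(F1)] Half-spaces have at most $Cm^d$ traces on $m$ points. By Haussler's packing lemma \cite[Lemma 5.14]{Mat}, their indicators are covered by $C\epsilon^{-2d}$ balls of radius $\epsilon\le1$ in $L_2(Q)$, for every finitely supported probability measure $Q$.
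\item[(F2)] Hence $\log N(\epsilon,\K,L_2(Q))\le C\epsilon^{-2d/(d+1)}$, by the entropy bound for convex hulls \cite[Theorem 2.6.9]{VW}.
\item[(F3)] For $g\in\K$ and $k\ge1$ there is $g_k=k^{-1}\sum_{j\le k}\pm\one_{H_j}$ with $\sup_x|g-g_k|\le C/\sqrt k$ \cite{Bar}. It is obtained by sampling the $H_j$ from the mixture, since the sets $\{H:x\in H\}$ form a VC class.
\item[(F4)] Suppose a class of sets has at most $\Pi$ traces on $2n$ points. With probability at least $1-8\Pi e^{-ns/4}$, all its members satisfy $P(U)\le2P_n(U)+s$ and $P_n(U)\le2P(U)+s$. This follows from the relative deviation inequalities in \cite[Theorem 5.1]{BBL}.
\end{itemize}

The first lemma bounds an offset Rademacher complexity in the sense of \cite{LRS}.

\begin{lem}\label{rad}
Fix $x_1,\dots,x_N\in\R^d$ and real numbers $w_i$. Let $S(g)=\sum_ie_iw_ig(x_i)$, where the $e_i$ are independent uniform signs. Then
\begin{equation}\label{glob}
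E\sup_{g\in V\K}|S(g)|\le CV\Big(\sum_iw_i^2\Big)^{1/2}.
\end{equation}
If $|w_i|\le B$ and $t>0$, then
\begin{equation}\label{off}
E\sup_{g\in V\K}\Big\{|S(g)|-t\sum_ig(x_i)^2\Big\}\le C\big(V^{2d}N^dB^{2d+2}/t\big)^{1/(2d+1)}.
\end{equation}
\end{lem}
\begin{proof}
For (\ref{glob}), use Dudley's entropy bound and (F2) with $Q$ proportional to $\sum w_i^2\delta_{x_i}$. Next let $S_s$ be the supremum of $|S(g)|$ over $g\in V\K$ with $|g|^2:=\sum g(x_i)^2\le s^2$. Dudley's bound gives
\[
(ES_s^2)^{1/2}\le CB(V\sqrt N)^{d/(d+1)}s^{1/(d+1)}.
\]
Choose $s$ so that $ts^2=(V^{2d}N^dB^{2d+2}/t)^{1/(2d+1)}$. The right side above is then $Cts^2$. As $\K$ is convex and contains zero, $|S(g)|\le S_s(1+|g|/s)$. Hence the supremum in (\ref{off}) is at most $S_s+S_s^2/(4ts^2)$, whose mean is at most $Cts^2$.
\end{proof}

The second lemma compares the two norms. Bounds of this kind appear in \cite{SST}.

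\begin{lem}\label{iso}
There is a random variable $\Gamma\geq0$ with $E\Gamma\le C\log^2n$ such that, for all $V>0$ and $g\in V\K$,
\[
\|g\|^2\le C\|g\|_n^2+V^2\Gamma/n,\qquad \|g\|_n^2\le C\|g\|^2+V^2\Gamma/n.
\]
\end{lem}
\begin{proof}
Take $V=1$. For dyadic $t\in[1/n,1]$, use (F3) with $k=\lceil C^2/t^2\rceil$. The set $U=\{|g_k|>2t\}$ satisfies $\{|g|>3t\}\subset U\subset\{|g|>t\}$. Such sets have at most $(Cn^d)^k$ traces on $2n$ points. By (F4), with probability at least $1-1/n$,
\[
P(|g|>3t)\le2P_n(|g|>t)+\frac{C\log n}{nt^2}
\]
for all $g$ and all these $t$, and the same holds with $P$ and $P_n$ exchanged. Multiply by $t^2$ and sum over $t$, using
\[
\sum_tt^2\one\{|g|>t\}\le2g^2,\qquad g^2\le C\sum_tt^2\one\{|g|>3t\}+C/n^2.
\]
This gives the claim with $\Gamma=C\log^2n$ on that event. Off the event take $\Gamma=n$.
\end{proof}

\section{Consistency}
Distribution-free consistency of networks was proved in \cite{LZ}, and bounds that ignore the width go back to \cite{Bart}. We need the following version for expectiles.

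\begin{thm}\label{cons}
For all $r_n$ and $M_n$,
\[
E\|\hat f_n-f_0\|_n^2+E\|\hat f_n-f_0\|^2\le C\Big(a_n^2+\frac{V_n}{\sqrt n}+\frac{V_n^2\log^2n}{n}\Big).
\]
\end{thm}
\begin{proof}
Let $f\in\F$ attain $a_n$. By (\ref{conv}) and $R_n(\hat f_n)\le R_n(f)$,
\[
\kappa\|\hat f_n-f_0\|_n^2\le\|f-f_0\|_n^2+P_n\big(\psi_{f_0}(\hat f_n-f)\big).
\]
We have $P(\psi_{f_0}g)=0$ for every $g\in2V\K$. Symmetrization and (\ref{glob}) therefore bound the mean of the last term by $CV/\sqrt n$. For the norm $\|\cdot\|$, apply Lemma \ref{iso} to $\hat f_n-f$.
\end{proof}

\section{Normality}
We first show that a wide sieve is almost convex. The rate is that of Makovoz \cite{Mak}, and the rounding follows the walks used in discrepancy theory \cite{BF,LM}. The proof keeps the original hidden units, so it needs no condition on $M_n$.

\begin{lem}\label{sparse}
If $r\ge11$ and $F\in\operatorname{conv}\F$, there is $f\in\F$ with $R_n(f)\le R_n(F)+CV^2r^{-1-1/d}$.
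\end{lem}
\begin{proof}
Let $k=\lfloor r/11\rfloor$. Splitting terms if necessary, write $F=(V/k)\sum_jt_j\phi_j$ with $t_j\in[0,1]$ and $\sum t_j\le k$. Up to sign, each $\phi_j$ is a permitted unit or the constant one. By (F1), some subspace $E\subset L_2(P_n)$ of dimension at most $k$ is within $\epsilon=Ck^{-1/(2d)}$ of every half-space indicator. By convexity, the component $\phi_j^\perp$ of $\phi_j$ orthogonal to $E$ has norm at most $\epsilon$.

We now change $t$, writing $f$ for the current function and $J=\{j:0<t_j<1\}$. Suppose $|J|\ge2k+8$. For $v\in\R^J$ put $h_v=\sum v_j\phi_j$, and impose the linear conditions
\[
h_v\perp E,\qquad h_v\perp f-F,\qquad P_n(\psi_Fh_v)=0,\qquad \sum v_j=0,\qquad \sum v_jt_j=0.
\]
Their solution space has dimension at least $|J|/2$. The quadratic form $\|\sum v_j\phi_j^\perp\|_n^2$ has trace at most $|J|\epsilon^2$. So some solution of unit length has $\|h_v\|_n^2\le2\epsilon^2$. Replace $t$ by $t+sv$, increasing $s$ until another coordinate reaches $0$ or $1$. Then $\sum t_j^2$ grows by $s^2$, and $\|f-F\|_n^2$ grows by at most $2\epsilon^2s^2V^2/k^2$.

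Repeat until $|J|<2k+8$. Since $\sum t_j^2\le\sum t_j\le k$ throughout, we end with $\|f-F\|_n^2\le2\epsilon^2V^2/k$ and at most $3k+8\le r$ nonzero terms. Also $P_n(\psi_F(f-F))=0$, so (\ref{conv}) gives the claim.
\end{proof}

Next we realize the sample inside a double sample. Let $Z_i^+,Z_i^-$, $i\le n$, be i.i.d.\ with law $P$, let $e_i$ be independent uniform signs, and set $Z_i=Z_i^{e_i}$. The remaining points form an independent sample with empirical measure $P_n'$. Write
\[
\Delta_ih=h(Z_i^+)-h(Z_i^-),\qquad |g|^2=\sum_{i,\pm}g(X_i^\pm)^2,\qquad \Lambda=(V^2n)^{d/(2d+1)}.
\]
Applying Lemma \ref{iso} to both samples gives
\begin{equation}\label{two}
|g|^2\le Cn\|g\|_n^2+V^2\Gamma'\quad\text{for all }g\in2V\K,\qquad E\Gamma'\le C\log^2n.
\end{equation}

\begin{lem}\label{cond}
Let $V^{4d}\le n$, and let $\mathcal A$ be a $\sigma$-field for which the double sample is measurable. Let the index set $I$, the function $w$ and the number $B$ be $\mathcal A$-measurable, with $|I|\le N$ and $|w(Z_i^\pm)|\le B$ for $i\in I$. Suppose that, given $\mathcal A$, the signs $e_i$, $i\in I$, are independent and uniform. Then for $t>0$,
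\begin{multline*}
E\sup_{g\in2V\K}\Big\{\Big|\sum_{i\in I}e_i\Delta_i(wg)\Big|-tn\|g\|_n^2\Big\}\\
\le CE\big(V^{2d}N^dB^{2d+2}/t\big)^{1/(2d+1)}+Ct\Lambda+C\one\{d=1\}(EB^2)^{1/2}V\log n.
\end{multline*}
\end{lem}
\begin{proof}
For $d\ge2$ we have $V^2\log^2n\le C\Lambda$. Use (\ref{two}), and then apply (\ref{off}) conditionally to the points $X_i^+$ and to the points $X_i^-$.

For $d=1$, sort the $2n$ covariates, breaking ties without using the signs. Cut the list into consecutive blocks of between $\ell$ and $2\ell$ points, where $\ell=\min\{2n,\lceil32\log n\rceil\}$. By Hoeffding's inequality, with probability at least $1-2n^{-3}$, at least a quarter of every block belongs to the sample. On this event, let $\tilde g$ equal on each block a value of least modulus that $g$ takes there. Since $g$ has total variation at most $2V$,
\[
|\tilde g|^2\le4n\|g\|_n^2,\qquad \sum_{i,\pm}|g-\tilde g|\le4\ell V.
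\]
Off the event put $\tilde g=0$, so that the last sum is at most $4nV$. As a function of the rank, $\tilde g$ belongs to $4V\K$, so (\ref{off}) applies to it. By the Cauchy--Schwarz inequality, the error $g-\tilde g$ contributes at most $C(EB^2)^{1/2}V\log n$.
\end{proof}

\begin{thm}[Normality]\label{main}
If $r_n\ge11$ and $V_n^{4d}\le n$, then for every $M_n$,
\begin{equation}\label{bound}
E\big|\G(\hat f_n-f_0)\big|\le C\left\{a_n+\Big(\frac{V_n^{2d}}{\sqrt n}\Big)^{1/(2d+1)}+\Big(\frac{V_n^{2d}}{r_n}\Big)^{1/(2d)}\right\}.
\end{equation}
Hence (\ref{clt}) holds if $a_n\to0$ and
\begin{equation}\label{growth}
V_n^{2d}=o\big(\min\{r_n,\sqrt n\}\big).
\end{equation}
In particular, if $V_n,M_n\to\infty$, then (\ref{growth}) implies (\ref{clt}) for every $P$ with $EY^2<\infty$.
\end{thm}

\begin{proof}
Put $\omega=(V^{2d}/\sqrt n)^{1/(2d+1)}$, $\eta=V^2r^{-1-1/d}$ and $b_k=\Lambda(n/2^k)^{1/(2d+1)}$. From $1\le V^{4d}\le n$ we get
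\begin{equation}\label{small}
V^2\le\Lambda,\qquad b_1\le n\omega^2,\qquad \frac{V\log^2n}{\sqrt n}\le C\Big(\frac V{\sqrt n}\Big)^{1/2}\le C\omega.
\end{equation}

\emph{Step 1: revealing the signs.} Condition on the double sample and reveal the signs in groups $I_1,I_2,\dots$ defined recursively. After $k$ groups, let
\[
Q_k=\frac1n\sum_{i\text{ revealed}}\delta_{Z_i}+\frac1{2n}\sum_{i\text{ unrevealed}}\big(\delta_{Z_i^+}+\delta_{Z_i^-}\big),
\]
and let $F_k$ be a minimizer of $R_{Q_k}$ over $\operatorname{conv}\F$, chosen measurably from the information revealed so far. Note that $P_n/2\le Q_k\le2Q_0$. The group $I_k$ consists of the $2^{k-1}$ unrevealed indices with the largest values of $\max_\pm|Y_i^\pm-F_{k-1}(X_i^\pm)|$. The last group $I_K$ may be smaller, and $2^K\le2n$. Given the information after $k-1$ groups, the signs in $I_k$ are independent and uniform.

Since $R_{Q_k}(F_k)\le R_{Q_k}(0)$, the squared residuals of $F_k$ at the unrevealed points sum to at most $CnQ_0Y^2$. For $k\geq2$, every index in $I_k$ ranked below the $2^{k-2}$ indices of $I_{k-1}$ when that group was chosen. Therefore
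\begin{equation}\label{res}
|\psi_{F_{k-2}}(Z_i^\pm)|\le B_k:=C\big(2^{-k}nQ_0Y^2\big)^{1/2},\qquad i\in I_k.
\end{equation}
With $F_{-1}=F_0$, this also holds for $k=1$.

\emph{Step 2: the movement of the minimizer.} Let $g_k=F_k-F_{k-1}$ and $D_k=nQ_kg_k^2$, so that $D_0=0$ and $n\|g_k\|_n^2\le2D_k$. Optimality of $F_k$ and (\ref{conv}) give $\kappa Q_kg_k^2\le Q_k(\psi_{F_{k-1}}g_k)$. Optimality of $F_{k-1}$ over a convex set gives $Q_{k-1}(\psi_{F_{k-1}}g_k)\le0$. Subtracting,
\[
2\kappa D_k\le\sum_{i\in I_k}e_i\Delta_i(\psi_{F_{k-2}}g_k)+\sum_{i\in I_k}e_i\Delta_i\big((\psi_{F_{k-1}}-\psi_{F_{k-2}})g_k\big).
\]

Apply Lemma \ref{cond} to the first sum, with $t=\kappa/2$, $N=2^k$ and $B=B_k$. Since $(2d+2)/(2d+1)\le2$, only $EY^2$ is needed to bound the first term of the lemma by $Cb_k$. The second term is also at most $Cb_k$. When $d=1$, the third term divided by $b_k$ is at most $Cn^{1/6}(V/n)^{1/3}\log n\le C$. So the first sum has mean at most $\kappa ED_k+Cb_k$.

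The multipliers in the second sum are known before $I_k$ is revealed. By (\ref{conv}), their squares sum to at most $8D_{k-1}$. Using (\ref{glob}) conditionally, and then $V^2\le\Lambda\le2b_k$, we get
\[
ED_k\le Cb_k+CV(ED_{k-1})^{1/2}\le C'b_k+\tfrac14ED_{k-1}.
\]
As $b_{k-1}\le2b_k$, induction gives $ED_k\le2C'b_k$. The $b_k$ decrease geometrically, so Minkowski's inequality yields the first of the two bounds
\begin{equation}\label{tail}
nE\|F_K-F_{k-1}\|_n^2\le Cb_k,\qquad \|\hat f_n-F_K\|_n^2\le C\eta.
\end{equation}
For the second, note that $Q_K=P_n$. Thus $\kappa\|\hat f_n-F_K\|_n^2\le R_n(\hat f_n)-R_n(F_K)$, and Lemma \ref{sparse} applies.

\emph{Step 3: the empirical process.} Write $n(P_n-P_n')(\hat f_n-f_0)=T_1+T_2$, where
\[
T_1=\sum_{k=1}^K\sum_{i\in I_k}e_i\Delta_i(F_{k-1}-f_0),\qquad T_2=\sum_{k=1}^K\sum_{i\in I_k}e_i\Delta_i(\hat f_n-F_{k-1}).
\]
The inner sums of $T_1$ are martingale differences, and the groups are disjoint. By (\ref{two}), (\ref{tail}), Theorem \ref{cons} and (\ref{small}),
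\begin{align*}
ET_1^2&\le C\sum_kE|F_{k-1}-F_K|^2+CE|F_K-\hat f_n|^2+CE|\hat f_n-f_0|^2\\
&\le C\big(b_1+V^2\log^3n+n\eta+na_n^2+V\sqrt n\big)\le Cn(a_n^2+\omega^2+\eta).
\end{align*}
For the $k$th inner sum of $T_2$, use Lemma \ref{cond} with $w=1$. By (\ref{tail}), its expected modulus is at most
\[
C(V^{2d}2^{kd}/t)^{1/(2d+1)}+Ct(b_k+n\eta)+CV\log n
\]
for every $t>0$. Minimize over $t$ and sum over $k$. Since $2^{kd}$ and $2^{kd}b_k$ increase geometrically,
\begin{align*}
E|T_2|&\le C\sum_k\big\{V^{2d}2^{kd}(b_k+n\eta)\big\}^{1/(2d+2)}+CV\log^2n\\
&\le C\big\{V^{2d}n^d(\Lambda+n\eta)\big\}^{1/(2d+2)}+CV\log^2n\le C\sqrt n\big(\omega+Vr^{-1/(2d)}\big).
\end{align*}
Finally, $P_n'$ is independent of $\hat f_n$, so
\[
nE\{(P_n'-P)(\hat f_n-f_0)\}^2\le E\|\hat f_n-f_0\|^2\le C(a_n^2+\omega^2).
\]
This proves (\ref{bound}). Theorem \ref{cons} and the central limit theorem for $\G f_0$ then give (\ref{clt}).
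\end{proof}

Under the same conditions $\|\hat f_n-f_0\|_n\to0$ in probability. Hence the sample variance of the fitted values is a consistent estimator of the variance in (\ref{clt}).

\section{Failure of normality}
We call a law \emph{noiseless} if $Y=f_0(X)$.

\begin{thm}\label{fail}
Fix $\tau\in(0,1)$ and let $r_n\to\infty$. Suppose that one of the following holds along a subsequence:
\begin{itemize}
\item[(a)] $r_n\log r_n=o(n)$ and $V_n^2/r_n\to\infty$;
\item[(b)] $V_n^2\le n$ and $\min\{r_n,V_n^2\}/\sqrt n\to\infty$;
\item[(c)] $V_n^2\le n$, $r_n\ge n^{2/3}$ and $V_n^{2d}/\sqrt n\to\infty$.
\end{itemize}
Then there are a noiseless law $P$ with $EY^2<\infty$ and numbers $\bar M_n$ such that, whenever $M_n\ge\bar M_n$, every choice of minimizers satisfies
\[
\limsup_{n\to\infty}\Pr\big(|\G\hat f_n|\ge k\big)\ge\tfrac12\qquad\text{for all }k.
\]
In case (a), $X$ can be taken bounded, and $f_0$ continuous with compact support.
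\end{thm}

Case (c) shows that the threshold $n^{1/(4d)}$ in (\ref{growth}) is sharp in every dimension. For $d=1$ and $V_n^2\le n$, cases (a) and (b) cover all sequences with $V_n^2/\min\{r_n,\sqrt n\}$ unbounded: pass to a subsequence on which $r_n/\sqrt n$ is bounded or tends to infinity. We do not settle the boundary case, in which $V_n^{2d}/\min\{r_n,\sqrt n\}$ is bounded but does not tend to zero. Nor do we determine the smallest sufficient width when $d\ge2$.

\subsection{Reduction to one sample size}
We add blocks of small mass one at a time, as in the classical proofs of arbitrarily slow convergence \cite{Dev}.

Let $\F^\infty$ be the sieve with no bound on the hidden weights. A \emph{$\zeta$-minimizer} is an $f\in\F^\infty$ with $R_n(f)<\inf_{\F^\infty}R_n+\zeta$. A law is \emph{$(n,k)$-bad} if for some $\zeta>0$, with probability greater than $1/2$, all $\zeta$-minimizers have $|\G f|\ge k+\zeta$.

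Let $P_0$ be noiseless with finite covariate support $T$. An \emph{$\epsilon$-extension} of $P_0$ is a finitely supported noiseless law with three properties. It multiplies the masses on $T$ by a factor in $[1-\epsilon,1]$, it changes the responses on $T$ by at most $\epsilon$, and it has $E[Y^2;X\notin T]\le\epsilon$.

\begin{lem}\label{glue}
Consider a nonempty family of finitely supported noiseless laws. Suppose that, for all $\epsilon>0$ and $k$, each member has an $\epsilon$-extension in the family that is $(n,k)$-bad for some $n\ge k$. Then $P$ and $\bar M_n$ as in Theorem \ref{fail} exist.
\end{lem}
\begin{proof}
Badness of a finitely supported law survives a small change of the covariate law in total variation and a small change of the responses on its support. Indeed, for fixed $n$ the two covariate samples can be coupled to agree with probability near one. Then $R_n(f)$ and $\G f$ change little, uniformly over $|f|\le V_n$, and we may replace $\zeta$ by $\zeta/2$.

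Choose successive $\epsilon_k$-extensions that are $(n_k,k)$-bad, with $n_k$ increasing. Let $\epsilon_k\le4^{-k}$ decrease so fast that all later changes together preserve the badness of each law. The limit $P$ is noiseless, has $EY^2<\infty$, and is $(n_k,k)$-bad for every $k$. For fixed $n$, $\min_{\F}R_n$ decreases to $\inf_{\F^\infty}R_n$ as $M_n\to\infty$. So $\Pr(|\mathbb G_{n_k}\hat f_{n_k}|\ge k)\ge1/2$ for all sufficiently large $M_{n_k}$.
\end{proof}

From now on fix $P_0$, $\epsilon$ and $k$, and let $n\to\infty$ along the subsequence. The new block will have mass $O(\pi)$, and for large $n$ its responses will have a bound that depends on neither $\pi$ nor $n$. We can therefore fix a small $\pi>0$ that gives an $\epsilon$-extension. The old masses are rescaled to make the total one. Constants may now depend on $P_0$, $\epsilon$ and $\pi$. A counterexample in a lower dimension gives one in $\R^d$ by placing $X$ on a coordinate subspace.

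\subsection{Narrow networks}
In this construction the network can fit only about half of many identical features. The sample decides which half, and that choice is correlated with $\G$.

\begin{proof}[Proof of Theorem \ref{fail}(a)]
Take $d=1$ and $T\subset(0,1]$. Along with the responses $y$ on $T$ we carry an auxiliary value $v=y(0)$.

Let $\mathcal N$ be the closure of the set of sigmoid units restricted to $T\cup\{0\}$. Let $S_j$ consist of the sums of a constant and a linear combination of $j$ members of $\mathcal N$, with $S_{-1}=\emptyset$. For large $j$ it contains all vectors. Take the least $j$ for which $S_j$ meets the open sup-norm ball of radius $\epsilon$ about $y$, and replace $y$ by a point of the intersection. Now $y\in S_j$, and $y$ has positive distance from $S_{j-1}$.

\emph{Step 1: the new block.} Put $m=\lfloor2r/7\rfloor$ and $m'=4m-(r-j)$, so that $m'/m\to1/2$. Choose $a\to0$ with $ar=o(V)$ and $a\sqrt r\to\infty$. Add atoms $x_i=\theta^i$, $1\le i\le4m+2$, for a small $\theta>0$. The first two have response $v$. The others form $m$ consecutive cells of four atoms, with responses
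\[
v-aB,\qquad v+a,\qquad v,\qquad v+aB,
\]
where $B$ is a large constant depending on $\tau$. Give $x_1$ mass $\pi$. Give the third atom of each cell mass $b\pi/m$, where $b=2\tau/(1-\tau)$, and give all other new atoms mass $\pi/m$. The increments of $y$ alternate in sign over the $4m$ gaps from $x_2$ to $x_{4m+2}$.

The law of the atom counts does not depend on $\theta$. Since $m\log m=o(n)$, the ratios of empirical to true masses tend to one uniformly, in probability. Fix a large $n$ and counts for which these ratios lie in $[1/2,2]$.

To \emph{pool} a cell is to fit its two middle atoms by their best common value. This costs at most $C_\tau\pi a^2/m$. Consider the function $f^\circ$ that pools the $m'$ cheapest cells and equals $y$ at all other atoms. As $\theta\to0$, it is a limit of members of $\F^\infty$. Indeed, $j$ units fit $y$ on $T$ and give $v$ near zero, and $r-j$ steps of the form $\one\{x\le s\}$ give the remaining increments. The total weight is $O(1+ar)\le V$.

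\emph{Step 2: the minimizers.} Let $\theta,\zeta\to0$ and take a limit $f$ of $\zeta$-minimizers, along which all output weights and all values of units at atoms converge. Then $R_n(f)\le R_n(f^\circ)\le Ca^2$.

Suppose a unit $\sigma(\gamma x+\gamma_0)$ has a nonzero limiting increment between $x_{i+1}$ and $x_i$, with $i\ge2$. Then $|\gamma|x_i$ stays away from zero, and $|\gamma x_i+\gamma_0|\le O(1)+|\gamma|x_i$. Since $x_{i-1}/x_i\to\infty$, the unit saturates on $[x_{i-1},1]$. Taking the largest such $i$, we see that the limit unit varies in at most two adjacent gaps and is constant on $T\cup\{x_1\}$.

With $x_1$ identified with $0$, the restriction of any limit unit to $T\cup\{x_1\}$ lies in $\mathcal N$. This is clear if $\gamma$ stays bounded. Otherwise the restriction is a monotone step with at most one value in $(0,1)$, and such steps are in $\mathcal N$. As $R_n(f)\le Ca^2$ and $y$ is separated from $S_{j-1}$, at least $j$ units are nonconstant on $T\cup\{x_1\}$.

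So at most $r-j$ units vary in the $4m$ gaps. Each of them, with its output weight, moves in the direction of $y$ in at most one gap. Hence at least $m'$ gaps are \emph{wrong}, meaning that $f$ does not move strictly in the direction of $y$ there.

A wrong middle gap costs at least the pooling cost of its cell, with equality only under pooling. Any other wrong gap has an endpoint with error at least $aB/2$. Charge that gap to the cell of this endpoint, counting $x_2$ with the first cell. A cell accounts for at most five wrong gaps. For large $B$, a cell with such an error costs more than five times the largest pooling cost. Comparing with $f^\circ$, we conclude that $f$ pools $m'$ cheapest cells and equals $y$ elsewhere.

\emph{Step 3: the bias.} For each cell let $(U,U')$ be $\sqrt{nm/\pi}$ times the $\nu$-masses of its two middle atoms. The pairs of any two cells converge jointly to independent copies of $N(0,1)\otimes N(0,b)$, and their second moments are bounded. By Chebyshev's inequality, the empirical distribution of the $m$ pairs converges in probability to this normal law, together with its first absolute moments.

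If the two empirical masses are $p$ and $p'$, the pooling cost is
\[
a^2\min_s\{\tau p(1-s)^2+(1-\tau)p's^2\},
\]
and the pooled value is $v+as$. The optimal $s$ tends to $1/3$ uniformly over the cells. So, to first order, the cost is an increasing affine function of $2bU+U'$. As $m'/m\to1/2$, the pooled cells are those with $2bU+U'<0$, apart from $o_p(m)$ exceptions. Therefore
\[
\frac{\G(f-y)}{a\sqrt{\pi m}}\overset{p}{\to}\frac13E\big[(U'-2U)\one\{2bU+U'<0\}\big]
\]
under the normal law. The limit is positive, because $\operatorname{Cov}(U'-2U,\,2bU+U')=-3b$. Since $\G y=O_p(1)$, we get $\G f\to\infty$ in probability, uniformly over the limits $f$.

For fixed $n$ there are finitely many count vectors. So the law is $(n,k)$-bad for large $n$ and small $\theta$, and Lemma \ref{glue} applies. We may take the new atoms in $(0,\epsilon)$ and their responses within $\epsilon$ of $v$. The final support then accumulates only at zero, where the responses converge. Hence $f_0$ extends to a continuous function with compact support.
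\end{proof}

\subsection{Wide networks}
Here we place the population minimizer on a face of $V\K$ of high dimension. Fluctuations along this face produce the bias. The next lemma lets us prescribe the face in the presence of the old atoms. The \emph{weight} of a sum $\sum\alpha_j\one_{H_j}$ is $\sum|\alpha_j|$.

\begin{lem}\label{face}
Let $P_1$ be a measure on $\R^d\setminus T$ of mass $\varpi\le1/2$. Let $\xi$ be bounded and $d\mu=\xi\,dP_1$, and suppose $|\mu(H)|\le\lambda$ for all half-spaces. Let $\phi=\sum\beta_j\one_{H_j}$ have weight one, with $H_j\cap T=\emptyset$ and $\mu(H_j)=\lambda\operatorname{sign}\beta_j$.

Then there is a combination $f^{\rm old}$ of at most $|T|$ half-space indicators, with weight $V_0$ bounded in terms of $P_0$ and $\tau$ only, for which the following holds. Put $f^*=f^{\rm old}+(V-V_0)\phi$. Let $P$ be the sum of $(1-\varpi)P_0$ and the measure $P_1$ with responses $f^*+\psi^{-1}(\xi)$. Then
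\[
P\big(\psi_{f^*}(f-f^*)\big)\le1/n\qquad\text{for all }f\in V\K.
\]
\end{lem}
\begin{proof}
For $v\in\R^T$ let $\Psi(v)$ be the infimum of $\sum_i\{\lambda|\alpha_i|-\alpha_i\mu(G_i)\}$ over finite combinations $\sum\alpha_i\one_{G_i}$ of half-space indicators that equal $v$ on $T$. Each summand is nonnegative. The function $\Psi$ is finite and convex, and $\Psi(0)=0$. So $(1-\varpi)R_{P_0}+\Psi$ has a minimizer $v^*$, and $R_{P_0}(v^*)\le R_{P_0}(0)$.

Choose a representation $f^{\rm old}$ of $v^*$ whose cost is at most $\Psi(v^*)+1/n$. Passing to a basic optimal solution of the linear program in the $|\alpha_i|$, we may assume that its traces on $T$ are linearly independent. There are finitely many such families of traces and $v^*$ is bounded, so $V_0$ is bounded.

For $f\in V\K$, the vector $(f|_T,\mu f)$ is also attained by a finite combination of weight at most $V$. Thus $\Psi(f|_T)\le\lambda V-\mu f$. The first-order condition at $v^*$ and $\mu\phi=\lambda$ give
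\begin{align*}
(1-\varpi)P_0\big(\psi_{f^*}(f-f^*)\big)&\le\Psi(f|_T)-\Psi(v^*)\\
&\le\lambda V-\mu f-\lambda V_0+\mu f^{\rm old}+1/n=-\mu(f-f^*)+1/n.
\end{align*}
On the new block $\psi_{f^*}=\xi$, so this is the claim.
\end{proof}

Extend $\xi$ to $T$ by $\xi=\psi_{f^*}$; it remains bounded. Call $h=\sum\beta_j'\one_{H_j}$ \emph{admissible} if $|\beta_j'|\le V|\beta_j|/2$ and $\mu h=0$. Once $V\ge2V_0$, adding such an $h$ reverses no sign, so $f^*+h$ still has weight $V$. In both constructions below it has at most $r$ terms, so it is a pointwise limit of members of $\F^\infty$.

Define $\Phi(g)=R_n(f^*+g)-R_n(f^*)+P(\xi g)$. If $f^*+g$ is a $(1/n)$-minimizer and $h$ is admissible, Lemma \ref{face} gives
\begin{equation}\label{basic}
\Phi(g)\le\Phi(h)+2/n.
\end{equation}
In both constructions $V\phi$ is bounded, so $f^*$ is bounded and $\G f^*=O_p(1)$. It remains to show that $\G g$ is large.

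\begin{proof}[Proof of Theorem \ref{fail}(b)]
Take $d=1$. Choose $m$ with $m/\sqrt n\to\infty$, $m=o(r)$ and $m^3=o(V^2n)$. Then $m=o(n^{2/3})$, and $\delta:=\sqrt{m/n}=o(V/m)$. Put $\lambda=\pi/m$. Place atoms $x_0<\dots<x_{2m}$ to the right of $T$, with $\mu$-masses
\[
\lambda\,(-1,2,-2,\dots,-2,2,-1).
\]
Let $\rho_x=2$ at the odd atoms and $\rho_x=-1$ at the even ones. Set $\xi=\psi(\rho)$ and $dP_1=d\mu/\xi$. Lemma \ref{face} applies with $H_j=[x_j,\infty)$ and $\beta_j=(-1)^{j+1}/(2m)$, $1\le j\le2m$. Here $0\le V\phi\le1$ for large $n$. On $T$ put $\rho=\psi^{-1}(\xi)$.

Let $p_x$ and $\nu_x$ be the masses of $P$ and $\nu$ at an atom $x$. Then $\max_x|\nu_x|/p_x\to0$ in probability, so $\|\cdot\|$ and $\|\cdot\|_n$ are equivalent with probability tending to one. Since $\psi$ is positively homogeneous, the unconstrained minimizer of $\Phi$ is $h^\circ(x)=\rho_x\nu_x/(p_x+\nu_x)$. By (\ref{conv}) and (\ref{basic}),
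\begin{equation}\label{near}
\kappa\|g-h^\circ\|_n^2\le\|h-h^\circ\|_n^2+2/n.
\end{equation}

Let $h'(x)=\rho_x\nu_x/p_x$. Then $\|h'-h^\circ\|=o_p(\delta)$, $Eh'(x)^4\le C\delta^4$ and $\mu h'=O_p(n^{-1/2})$. Replace $h'$ by zero on $T\cup\{x_0\}$ and wherever $|h'|>V/(16m)$. By the fourth moment bound, this changes it by $o_p(\delta)$ in norm. Then add a constant of size $o_p(\delta)$ at the odd atoms so that the $\mu$-integral vanishes. With probability tending to one, the resulting function $h$ has increments at most $V/(4m)$ and is admissible.

By (\ref{near}), $\|g-h'\|=o_p(\delta)$ uniformly over the $(1/n)$-minimizers. Hence
\[
|\nu(g-h')|\le\Big(\sum_x\nu_x^2/p_x\Big)^{1/2}\|g-h'\|=o_p(m/n).
\]
From the multinomial moments, $\nu h'=\sum_x\rho_x\nu_x^2/p_x$ has mean $(m+O(1))/n$ and variance $O(m/n^2)$. So $\G g=(1+o_p(1))m/\sqrt n\to\infty$, and Lemma \ref{glue} applies.
\end{proof}

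The last case uses nearly orthogonal ridge functions. Makovoz \cite{Mak} and Siegel and Xu \cite{SX} used such systems to prove entropy lower bounds.

\begin{proof}[Proof of Theorem \ref{fail}(c)]
Replace $d$ by the least dimension for which $V^{4d}/n$ is unbounded along the subsequence. If it is one, case (b) applies. So we may assume $d\ge2$, $V^{4d}/n\to\infty$ and $V^{4d-4}=O(n)$. Put
\[
q=\lceil V\rceil,\qquad N=\lfloor(V^2n)^{1/(2d+1)}\rfloor,\qquad W=N^d/n.
\]
Then, for some $c>0$,
\begin{equation}\label{scales}
\sqrt n\,W\to\infty,\qquad N^d=O(n^{3/5}),\qquad V/N=O(n^{-c}),\qquad W\asymp\frac{V}{\sqrt{Nn}}\asymp\frac{V^2}{N^{d+1}}.
\end{equation}

\emph{Step 1: the measure.} Write $x=(u,z)\in\R^{d-1}\times\R$. Let $u_1,\dots,u_d$ be the origin and the coordinate vectors of $\R^{d-1}$. Their convex hull contains $U=[0,1/d]^{d-1}$. For $t\in[0,1]^d$ let $\ell_t$ be the affine function with $\ell_t(u_l)=t_l$, and let $H_t=\{z\ge\ell_t(u)\}$. Adding a scalar to $t$ means adding it to each coordinate. After a vertical translation, no $H_t$ meets $T$.

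Let $A_+$ be the uniform law on $U\times[0,1]$. Cut $U$ into $q^{d-1}$ equal cubes. In each cube choose two distinct interior points that are symmetric about its center; the choice is fixed in Step 3. Let $A_-$ be the uniform law on the segments $\{u\}\times[0,1]$ above these points.

For a half-space $H$, consider the length of $\{z\in[0,1]:(u,z)\in H\}$. It is monotone in each coordinate of $u$, in a fixed direction. Its oscillations over the cubes therefore telescope along at most $(d-1)q^{d-2}$ diagonals, which gives
\[
|A_+(H)-A_-(H)|\le(d-1)/q.
\]
If the boundary of $H$ is the graph of some $\ell_t$, this length is affine on $U$, and $A_+(H)=A_-(H)$.

Put $\lambda=\pi d^2/q$. Above each $u_l$ place a column of atoms at heights $i/(2q)$, $0\le i\le2q$, with signed masses $(\lambda/d)(-1,2,-2,\dots,2,-1)$. Let $\mu$ be the sum of these atoms and $\pi(A_+-A_-)$. Each column contributes $0$ or $\pm\lambda/d$ to $\mu(H)$. If no contribution is zero, the boundary of $H$ is the graph of some $\ell_t$, so $|\mu(H)|\le\lambda$. Otherwise
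\[
|\mu(H)|\le\lambda(d-1)/d+\pi(d-1)/q\le\lambda.
\]
Take $P_1=|\mu|$ and let $\xi=\pm1$ be the sign of $\mu$.

Let $\mathcal T$ consist of the $t\in N^{-1}\mathbb Z^d$ whose coordinates all lie in $\bigcup_{0\le i<q}(i/q,\ i/q+1/(2q))$. Then $|\mathcal T|\sim(N/2)^d$. For $t\in\mathcal T$ we have $\mu(H_t)=\lambda$ and $\mu(H_{t+1/(2q)})=-\lambda$. Apply Lemma \ref{face} with
\[
\phi=\frac1{2|\mathcal T|}\sum_{t\in\mathcal T}\big(\one_{H_t}-\one_{H_{t+1/(2q)}}\big).
\]
There are $O(N^{d-1})$ slopes, and a point lies in $O(N/q)$ slabs of each slope. So $V\phi$ is bounded. By (\ref{scales}), the number of terms is $o(r)$.

\emph{Step 2: the segments and atoms are negligible.} Let $\mathcal E$ be the union of the segments, the column atoms and $T$. Off $\mathcal E$ we have $\xi=1$. We claim that, for $w=1-\xi$ and for $w=\xi\one_{\mathcal E}$,
\begin{equation}\label{neg}
\sup_{g\in2V\K}\big\{|\nu(wg)|-\kappa\|g\|_n^2\big\}=o_p(W).
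\end{equation}
Cut each segment into $J=\lceil N\log^2n\rceil$ equal pieces. These pieces and the atoms partition $\mathcal E$ into $O(q^{d-1}J)=o(N^d)$ parts, on each of which $w$ is constant. Let $\bar g$ be the $P$-average of $g$ on each part. By the Cauchy--Schwarz inequality and Lemma \ref{iso},
\[
|\nu(w\bar g)|\le C\|g\|\Big(\sum_{\text{parts }D}\frac{\nu(D)^2}{P(D)}\Big)^{1/2}\le\kappa\|g\|_n^2+O_p\Big(\frac{q^{d-1}J+V^2\log^2n}n\Big).
\]
The last term is uniform in $g$, and it is $o_p(W)$ by (\ref{scales}).

The rest is at most $2V\sup_H|\nu(w(\one_H-\overline{\one_H}))|$. Each function in this supremum is bounded and is supported on at most one piece of each segment, so its second moment is $O(1/J)$. Put $n+1$ equally spaced points on each segment, and group the half-spaces by their traces on these points. By (F1), this gives $n^{O(1)}$ brackets of $L_1(P)$-size $O(1/n)$ for these functions. Bernstein's inequality and a union bound show that the rest is
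\[
O_p\Big(V\sqrt{\frac{\log n}{Jn}}+\frac{V\log n}n\Big)=o_p(W).
\]
This proves (\ref{neg}).

\emph{Step 3: an admissible function.} Let $\chi=\sum_{i=0}^{d+1}(-1)^i\binom{d+1}i\one_{[i,\infty)}$. This is the $d$th derivative of a B-spline supported on $[0,d+1]$. Let $\mathcal T'$ consist of the $t$ with $t+i/N\in\mathcal T$ for $0\le i\le d+1$, so that $|\mathcal T'|\sim(N/2)^d$. For $t\in\mathcal T'$ put
\[
\chi_t(u,z)=\chi\big(N(z-\ell_t(u))\big).
\]
This is a combination of the $\one_{H_{t+i/N}}$ whose coefficients sum to zero, so $\mu\chi_t=0$. It vanishes at all atoms.

We first check that
\begin{equation}\label{bessel}
A_+\Big(\sum_{t}s_t\chi_t\Big)^2\le\frac CN\sum_ts_t^2\qquad\text{for all real }s_t.
\end{equation}
Take a smooth compactly supported $\varphi\ge\one_U$. Write $N(\ell_t-\ell_{t'})(u)=j_0+j^Tu$, where $(j_0,j)\in\mathbb Z\times\mathbb Z^{d-1}$. Then
\[
\iint\chi_t\chi_{t'}\,\varphi(u)\,dz\,du=\frac1N\int\Theta(j_0+j^Tu)\varphi(u)\,du,
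\]
where the autocorrelation $\Theta$ of $\chi$ is the $2d$th derivative of a compactly supported function. The last integral vanishes unless $|j_0|\le C(1+|j|)$. Integrating by parts in the direction $j$ bounds it by $C(1+|j|)^{-2d}$. So the absolute row sums of this Gram matrix are at most $C/N$, which gives (\ref{bessel}).

Now let $s_t$ be the sign of $\nu(\one_{\mathcal E^c}\chi_t)$, and put
\[
h=c_0VN^{-d}\sum_{t\in\mathcal T'}s_t\chi_t.
\]
It is admissible if $c_0\le2^{-d-3}$. By (\ref{bessel}) and (\ref{scales}), $A_+h^2\le Cc_0^2W$. The law of $h$ does not depend on the positions of the segments. If the symmetric pairs are chosen uniformly, the average of $A_-$ is $A_+$. We may therefore fix the pairs so that $EA_-h^2\le EA_+h^2$. Lemma \ref{iso} then gives $E\|h\|_n^2\le Cc_0^2W+o(W)$.

By the central limit theorem, $\sqrt{Nn}\,\nu(\one_{\mathcal E^c}\chi_t)$ has a nondegenerate normal limit, and its law does not depend on $t$. By Markov's inequality, with probability at least $0.9$, half of these variables exceed a positive constant in modulus. On that event $\nu(\one_{\mathcal E^c}h)\ge cc_0W$.

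\emph{Step 4: the bias.} Let $f^*+g$ be any $(1/n)$-minimizer. By (\ref{conv}) and (\ref{basic}),
\[
\nu(\xi g)\ge\kappa\|g\|_n^2+\nu(\xi h)-\|h\|_n^2-2/n.
\]
Apply (\ref{neg}) to $\nu((1-\xi)g)$ and to $\nu(\xi\one_{\mathcal E}h)$. This gives
\[
\nu g\ge\nu(\one_{\mathcal E^c}h)-2\|h\|_n^2-o_p(W).
\]
By Step 3 and Markov's inequality, the right side is at least $(cc_0-Cc_0^2-o(1))W$ with probability at least $0.8-o(1)$. Fix $c_0$ small. Since $\sqrt n\,W\to\infty$, the law is $(n,k)$-bad for large $n$.

It remains to make the support finite. Keeping $n$ fixed, replace $P_1/\varpi$ by the empirical measure of $m$ independent draws from it. Averaged over these draws, a sample of size $n$ can be coupled to agree with the original sample with probability at least $1-n^2/m$. By the Glivenko--Cantelli theorem for half-spaces, the means $Pf$ change by $o_p(1)$ as $m\to\infty$, uniformly over $V\K$. So some realization is still $(n,k)$-bad, and Lemma \ref{glue} completes the proof.
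\end{proof}

\end{document}
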